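\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern,geometry,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{assumption}[Theorem]{Assumption}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A short convergence proof for fixed point learning of semi linear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chan-Wai-Nam, Mikael and Warin showed that the loss of their fixed point algorithm can be made arbitrarily small and that, for a driver independent of the gradient, a vanishing loss forces convergence to the solution. Both results are given a short proof, in which the random time and the cut-off are removed before the network is compared with the solution. Convergence then reduces to Gronwall's lemma, and the Lipschitz constant no longer has to be small.
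\end{abstract}

\section{Introduction}

We consider the terminal value problem
\begin{align}
-\partial_t u-\tfrac12\operatorname{Tr}(\sigma\sigma^\top D^2u)-\mu\cdot Du=f(t,y,u,Du)\quad\text{on }[0,T)\times\R^d,\qquad u(T,\cdot)=g,
\label{eq:pde}
\end{align}
where the vector $\mu$ and the $d\times d$ matrix $\sigma$ are constant. Given a point $x\in\R^d$ and a $d$-dimensional Brownian motion $W$, the forward process is
\[
X_t=x+\mu t+\sigma W_t .
\]

The Feynman-Kac formula, together with the Malliavin weights of \cite{FLLLT}, exhibits $(u,Du)$ as a fixed point of an integral operator. Multilevel Picard methods iterate this operator \cite{EHJK}. Chan-Wai-Nam, Mikael and Warin \cite{CMW} instead train a neural network to minimize the fixed point residual along $X$. Their theoretical result, stated for constant coefficients and a loss localized on a compact set, has two parts: the loss can be made small \cite[Proposition 4.6]{CMW}, and a vanishing loss implies convergence \cite[Proposition 4.7]{CMW}.

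We know of no proof of these two statements other than the original one. Three lines of work are close to them:
\begin{itemize}
\item Hutzenthaler, Jentzen, Kruse and Nguyen \cite[Lemmas 2.2 and 2.3]{HJKN} bound and compare exact solutions of Feynman-Kac fixed point equations by taking moments along a Brownian path and applying Gronwall's lemma. We borrow this device. Their setting has no cut-off, antithetic variable or gradient.
\item Bender and Steiner \cite{BS}, and later Han and Long \cite{HL}, relate the error of an approximate BSDE solution to a residual, in both directions. We follow the same pattern for a different residual.
\item For drivers depending on the gradient, \cite{PH,NW} solve the fixed point equation by contraction in exponentially weighted norms. We use such a weight in Section \ref{sec:demo3} only. The second moment of the gradient estimator is studied, for Lipschitz data, in \cite[Theorem 3.2]{HHLZ}.
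\end{itemize}

This note has three aims:
\begin{itemize}
\item to derive both results of \cite{CMW} from the same two identities, \eqref{eq:I} and \eqref{eq:J} below;
\item to do without three conditions used in the original demonstrations: a small Lipschitz constant for $f$, a Lipschitz function $g$, and a particular law for the random time;
\item to record that the same estimates give convergence when $f$ depends on the gradient.
\end{itemize}

\section{The existing fixed point algorithm}
\label{sec:algo}

We recall the localized loss of \cite[Section 4.4]{CMW}, in which inner expectations are exact. For $y\in\R^d$ and $0\le t<s\le T$, the antithetic pair started from $(t,y)$ is
\[
X^\pm_{t,s}=y+\mu(s-t)\pm\sigma(W_s-W_t).
\]
The algorithm comes in two versions, each with a target $U^*$ and weights $H^\pm$.
\begin{itemize}
\item In the \emph{full version}, $\sigma$ is invertible, $U^*=(u,Du)$ and
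$H^\pm_{t,s}=\big(1,\ \pm\sigma^{-\top}\frac{W_s-W_t}{s-t}\big)\in\R^{1+d}$.
\item In the \emph{scalar version}, $f$ does not depend on $Du$, $\sigma$ is arbitrary, $U^*=u$ and $H^\pm_{t,s}=1$.
\end{itemize}
For a candidate approximation $U$ of $U^*$, put $f^U(s,z)=f(s,z,U(s,z))$. The antithetic average of a function $h(s,z)$ is
\[
A_{t,s}h=\tfrac12\big(H^+_{t,s}\,h(s,X^+_{t,s})+H^-_{t,s}\,h(s,X^-_{t,s})\big),
\]
and $g$ is regarded as a function that is constant in $s$.

For each $\epsilon>0$, a compact set $\Omega_\epsilon$ is chosen such that $X$ stays in it during $[0,T]$ with probability at least $1-\epsilon$. Let $\tau$ be independent of $W$, with a density $\rho>0$ on $(0,\infty)$ and tail $\overline F(r)=\mathbb P(\tau\ge r)$; in \cite{CMW} it has a gamma law. The localized operator and the loss are
\begin{align}
\Phi^\epsilon U(t,y)&=\E\Big[\frac{\ind_{t+\tau\ge T}}{\overline F(T-t)}\,\ind_{\Omega_\epsilon}(X^+_{t,T})\,A_{t,T}\,g
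+\frac{\ind_{t+\tau<T}}{\rho(\tau)}\,\ind_{\Omega_\epsilon}(X^+_{t,t+\tau})\,A_{t,t+\tau}f^U\Big],
\label{eq:op}\\
\ell^\epsilon(U)&=\frac1T\,\E\int_0^T\ind_{\Omega_\epsilon}(X_t)\,|\Phi^\epsilon U-U|^2(t,X_t)\,dt .
\label{eq:loss}
\end{align}
In the notation of \cite{CMW}, $\Phi^\epsilon U$ is $(\bar u^\epsilon,\bar v^\epsilon)$ in the full version and $\bar u^\epsilon$ in the scalar one. As in that paper, the cut-off tests $X^+$ only, so $U$ may be evaluated outside $\Omega_\epsilon$ through $X^-$. We measure the error by
\[
\Err^\epsilon(U)=\frac1T\,\E\int_0^T\ind_{\Omega_\epsilon}(X_t)\,|U-U^*|^2(t,X_t)\,dt .
\]

\section{Convergence results}
\label{sec:results}

Besides the constancy of $\mu$ and $\sigma$, we keep the standing hypotheses of \cite{CMW}, except for uniqueness of the solution, which is not used.

\begin{assumption}
\label{ass:f}
The driver $f$ is measurable, bounded, and $K$-Lipschitz in $(u,Du)$ for the Euclidean norm, uniformly in time and space.
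\end{assumption}

\begin{assumption}
\label{ass:g}
The terminal condition satisfies $\|g\|_\infty<\infty$.
\end{assumption}

\begin{assumption}
\label{ass:u}
The function $u\in C^{1,2}([0,T]\times\R^d)$ solves \eqref{eq:pde} and grows at most quadratically in space, uniformly in time. There are $L\ge0$ and $\gamma\in(0,1]$ such that $|u(t,y)-u(s,y)|\le L|t-s|^\gamma$ for all $s,t,y$.
\end{assumption}

Let $\kappa$ be the set of networks with one sigmoid hidden layer, that is, the linear span of the functions $(t,y)\mapsto\psi(at+b\cdot y+c)$ where $\psi$ is the sigmoid. Beyond textbook tools, we rely only on the universal approximation theorem \cite{Cyb}, \cite[Theorems 1 and 2]{Hor}: \emph{$\kappa$ is dense in $C(Z)$ for every compact $Z\subset\R^{1+d}$, and in $L^2(\nu)$ for every finite measure $\nu$ on $\R^{1+d}$.}

The first statement is \cite[Proposition 4.6]{CMW}. Like the others, it is proved in the Appendix.

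\begin{proposition}
\label{prop:min}
In the full version, under Assumptions \ref{ass:f}--\ref{ass:u}, there is a constant $C$ such that, for every $\epsilon>0$, some $U\in\kappa^{d+1}$ satisfies $\ell^\epsilon(U)\le C\epsilon$.
\end{proposition}

The second is \cite[Proposition 4.7]{CMW}, here with an explicit bound valid for all $K$ and $T$.

\begin{proposition}
\label{prop:conv}
In the scalar version, under Assumptions \ref{ass:f}--\ref{ass:u}, every continuous function $U$ on $[0,T]\times\R^d$ satisfies
\begin{align}
\sqrt{\Err^\epsilon(U)}\le e^{KT}\Big(\sqrt{\ell^\epsilon(U)}+\big(\|g\|_\infty+3T\|f\|_\infty\big)\sqrt\epsilon\Big).
\label{eq:main}
\end{align}
In particular, let $\epsilon_n\to0$, with sets $\Omega_{\epsilon_n}$ that eventually contain any given compact set, and let $U_n\in\kappa$ satisfy $\ell^{\epsilon_n}(U_n)\to0$. Then for every compact $Q\subset\R^d$,
\begin{align}
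\E\int_0^T\ind_Q(X_t)\,|U_n-u|^2(t,X_t)\,dt\longrightarrow0 .
\label{eq:conv}
\end{align}
\end{proposition}

\begin{remark}
\label{rem:hyp}
The statement of \cite[Proposition 4.7]{CMW} does not repeat the standing hypothesis that $f$ is bounded, nor does it say that the sets $\Omega_{\epsilon_n}$ exhaust $\R^d$. Its demonstration invokes both explicitly. Section \ref{sec:examples} shows that \eqref{eq:conv} is false if either is dropped.
\end{remark}

The last statement is a by-product, not contained in \cite{CMW}. It extends the convergence to drivers depending on $Du$, and to the gradient itself.

\begin{proposition}
\label{prop:grad}
In the full version, under Assumptions \ref{ass:f}--\ref{ass:u}, there is a constant $C$ such that $\Err^\epsilon(U)\le C(\ell^\epsilon(U)+\epsilon)$ for every $\epsilon>0$ and every continuous $U:[0,T]\times\R^d\to\R^{1+d}$.
\end{proposition}

\section{Discussion}

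\paragraph{The random time.} In \cite{CMW}, Jensen's inequality is applied under the expectation over $\tau$, so that $1/\rho$ enters the estimates. One then needs a lower bound on $\rho$ and the moment condition $\E[\tau^{-1}\rho(\tau)^{-2}]<\infty$, and the final absorption step requires $3K^2T<\inf_{(0,T]}\rho$. But the operator \eqref{eq:op} does not depend on $\rho$. Integrating $\tau$ out first leaves a Volterra inequality, and none of these conditions arises. In particular the exponential law, which is used in the experiments of \cite{CMW} but violates the moment condition, is covered.

\paragraph{The cut-off.} Since $f$ and $g$ are bounded, deleting the cut-off costs $O(\sqrt\epsilon)$ whatever the network. After that the two antithetic branches have the same mean, and the Lipschitz property is used once, along the single path $X$. This replaces the branch by branch expansions of \cite{CMW}. It also takes care of the event on which $X^+$ is in $\Omega_\epsilon$ and $X^-$ is not.

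\paragraph{Scope.} As in \cite{CMW}, the results concern the exact loss. They say nothing about the bias due to finitely many inner samples, or about whether gradient descent finds a network with a small loss.

\appendix
\section{Supplementary materials}

\subsection{Two identities}
\label{sec:id}

This section applies to both versions. Note that $\E|H^\pm_{t,s}|^2\le C/(s-t)$ with $C=C(T,\sigma)$, so all the integrals below converge absolutely.

Integrating \eqref{eq:op} against the law of $\tau$ cancels $\overline F$ and $\rho$:
\[
\Phi^\epsilon U(t,y)=\E\big[\ind_{\Omega_\epsilon}(X^+_{t,T})A_{t,T}\,g\big]+\int_t^T\E\big[\ind_{\Omega_\epsilon}(X^+_{t,s})A_{t,s}f^U\big]\,ds .
\]
Let $\Phi U$ be the same expression without the indicators. Since $W$ and $-W$ have the same law,
\begin{align}
\Phi U(t,y)=\E\big[H^+_{t,T}\,g(X^+_{t,T})\big]+\int_t^T\E\big[H^+_{t,s}\,f^U(s,X^+_{t,s})\big]\,ds .
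\label{eq:Phi}
\end{align}
The Feynman-Kac formula reads $\Phi U^*=U^*$. Indeed, by It\^o's formula $u(s,X^+_{t,s})+\int_t^sf^{U^*}(r,X^+_{t,r})\,dr$ is a local martingale. It is dominated by a multiple of $1+\sup_s|X^+_{t,s}|^2$, so it is a martingale, and this gives the first component. In the full version the other components follow by differentiating the Gaussian density of $X^+_{t,s}$ in $y$, which produces the factor $\sigma^{-\top}(W_s-W_t)/(s-t)$.

From now on $\|\cdot\|$ is the norm of $L^2(\mathbb P)$ and $\E_t$ is the conditional expectation given $(W_r)_{r\le t}$. We abbreviate $h(t,X_t)$ to $h_t$ and put $\chi_t=\ind_{\Omega_\epsilon}(X_t)$. Taking $y=X_t$, so that $X^+_{t,s}=X_s$, we obtain
\begin{align}
I_t:=(\Phi U-\Phi^\epsilon U)_t&=\E_t\big[(1-\chi_T)A_{t,T}\,g\big]+\int_t^T\E_t\big[(1-\chi_s)A_{t,s}f^U\big]\,ds,
\label{eq:I}\\
J_t:=(\Phi U-U^*)_t&=\int_t^T\E_t\big[H^+_{t,s}\,(f^U_s-f^{U^*}_s)\big]\,ds .
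\label{eq:J}
\end{align}
Define the error and the residual at time $t$ by
\[
\delta(t)=\|\chi_t(U-U^*)_t\|,\qquad R(t)=\|\chi_t(U-\Phi^\epsilon U)_t\| .
\]
Their norms in $L^2([0,T],dt/T)$ are $\sqrt{\Err^\epsilon(U)}$ and $\sqrt{\ell^\epsilon(U)}$, and $\delta$ is bounded when $U$ is continuous. The triangle inequality gives
\begin{align}
|\delta(t)-R(t)|\le\|I_t\|+\|J_t\| .
\label{eq:tri}
\end{align}
Finally, by the choice of $\Omega_\epsilon$, and using the Lipschitz bound on $f$ inside $\Omega_\epsilon$ and the uniform bound outside,
\begin{align}
\|1-\chi_s\|\le\sqrt\epsilon,\qquad \|f^U_s-f^{U^*}_s\|\le K\delta(s)+2\|f\|_\infty\sqrt\epsilon .
\label{eq:small}
\end{align}

\subsection{Demonstration of Proposition \ref{prop:min}}
\label{sec:demo1}

Here $C$ stands for constants depending only on $d,T,\sigma,K,L,\gamma,\|f\|_\infty$ and $\|g\|_\infty$.

We first bound $A_{t,T}\,g$ by a classical interpolation argument. From $U^*=\Phi U^*$ and \eqref{eq:Phi} we have $|Du(T-\eta,\cdot)|\le C/\sqrt\eta$ for $0<\eta\le T$. Comparing $g$ with $u(T-\eta,\cdot)$ then gives
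\[
|g(z)-g(z')|\le2L\eta^\gamma+C|z-z'|/\sqrt\eta .
\]
Put $r=T-t$ and $G=(W_T-W_t)/\sqrt r$, and choose $\eta=\sqrt{rT}$. Then $|g(X^+_{t,T})-g(X^-_{t,T})|\le Cr^{\gamma/4}(1+|G|)$. The gradient part of $A_{t,T}\,g$ is this difference times $\sigma^{-\top}G/(2\sqrt r)$, and its first component is bounded. So, uniformly in $y$,
\[
\E|A_{t,T}\,g|^2\le Ck(t)^2,\qquad k(t):=(T-t)^{\gamma/4-1/2}.
\]
The function $k$ is square integrable on $[0,T)$ and bounded away from zero.

By the Cauchy-Schwarz inequality, $\|\E_t[VB]\|\le c\|B\|$ whenever $\E_t|V|^2\le c^2$ for a constant $c$. Both $\E_t|A_{t,s}f^U|^2$ and $\E_t|H^+_{t,s}|^2$ are at most $C/(s-t)$. Applying this to the three terms of \eqref{eq:I} and \eqref{eq:J}, with $\|B\|$ bounded by \eqref{eq:small}, turns \eqref{eq:tri} into
\begin{align}
|\delta(t)-R(t)|\le C\sqrt\epsilon\,k(t)+C\int_t^T\frac{\delta(s)}{\sqrt{s-t}}\,ds .
\label{eq:volterra}
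\end{align}
Since $U^*$ is continuous, there is $U\in\kappa^{d+1}$ with $|U-U^*|\le\sqrt\epsilon$ on $[0,T]\times\Omega_\epsilon$. For this network $\delta\le\sqrt\epsilon$, hence $R\le C\sqrt\epsilon\,k$ and $\ell^\epsilon(U)\le C\epsilon$. \done

\subsection{Demonstration of Proposition \ref{prop:conv}}
\label{sec:demo2}

Only Section \ref{sec:id} is needed. Here $H^\pm=1$, so $|A_{t,s}h|\le\|h\|_\infty$. Conditional expectation is a contraction of $L^2$, so \eqref{eq:I}, \eqref{eq:J} and \eqref{eq:small} give
\[
\|I_t\|\le\big(\|g\|_\infty+T\|f\|_\infty\big)\sqrt\epsilon,\qquad
\|J_t\|\le2T\|f\|_\infty\sqrt\epsilon+K\int_t^T\delta(s)\,ds .
\]
Let $a=R+(\|g\|_\infty+3T\|f\|_\infty)\sqrt\epsilon$ on $[0,T)$, and $a=0$ afterwards. By \eqref{eq:tri}, $\delta(t)\le a(t)+K\int_t^T\delta(s)\,ds$, and Gronwall's lemma yields
\[
\delta(t)\le a(t)+\int_0^TKe^{Kr}a(t+r)\,dr .
\]
Take norms in $L^2([0,T],dt/T)$. The shifts do not increase the norm of $a$, and $1+\int_0^TKe^{Kr}dr=e^{KT}$, so we get \eqref{eq:main}. Once $Q\subset\Omega_{\epsilon_n}$, the left side of \eqref{eq:conv} is at most $T\Err^{\epsilon_n}(U_n)$, which tends to zero. \done

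\medskip
Both results of \cite{CMW} are now proved. The two remaining sections are complements.

\subsection{Demonstration of Proposition \ref{prop:grad}}
\label{sec:demo3}

Inequality \eqref{eq:volterra} holds for every continuous $U$. For $\beta>0$, let $N_\beta(h)$ be the norm of $e^{\beta t}h(t)$ in $L^2([0,T],dt/T)$. Since $\int_0^\infty e^{-\beta r}r^{-1/2}dr=\sqrt{\pi/\beta}$, Young's convolution inequality gives
\[
N_\beta(\delta)\le N_\beta(R)+C\sqrt\epsilon\,N_\beta(k)+C\sqrt{\pi/\beta}\;N_\beta(\delta).
\]
Choose $\beta=4\pi C^2$. The last term is then $\frac12N_\beta(\delta)<\infty$ and can be moved to the left. We conclude using $N_0\le N_\beta\le e^{\beta T}N_0$. \done

\subsection{Two examples for Remark \ref{rem:hyp}}
\label{sec:examples}

Both examples use the scalar version with $x=0$, $\mu=0$, $\sigma$ the identity, $g=0$ and $u=0$. We give compact sets $\Omega_n$, and take for $\epsilon_n$ the probability that $W$ leaves $\Omega_n$ before $T$.

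Let $\nu$ be the law of $(\zeta,W_\zeta)$, with $\zeta$ uniform on $[0,T]$ and independent of $W$. In both examples $\Phi^{\epsilon_n}$ is linear and $|(\Phi^{\epsilon_n}U)_t|\le\int_t^T\E_t|U_s|\,ds$, so $\sqrt{\ell^{\epsilon_n}}$ is a continuous seminorm on $L^2(\nu)$. It suffices to find a compact set $Q$ and bounded functions $w_n$ with $\ell^{\epsilon_n}(w_n)=0$ and $\ind_Qw_n\ne0$ in $L^2(\nu)$. Approximating a large multiple of $w_n$ in $L^2(\nu)$ then gives $U_n\in\kappa$ with loss at most $1/n$, for which the left side of \eqref{eq:conv} is at least $1$. (In \cite{CMW} the $n$-th network has $n$ neurons. This is arranged by repeating terms of the sequence and adding null neurons.)

\paragraph{An unbounded Lipschitz driver.} Take $d=1$, $f(t,y,u)=u$, $\Omega_n=[-n,n]$ and $Q=[0,1]$. The operator $S=\ind_{\Omega_n}\Phi^{\epsilon_n}$ preserves positivity and satisfies $S^j1\le(T-t)^j/j!$. So $w_n=\sum_{j\ge0}S^j\ind_{\Omega_n^c}$ is bounded and satisfies $w_n=\ind_{\Omega_n^c}+Sw_n$, which shows that its loss is zero. For $0<y\le1$, on the event $|W_s-W_t+n|<y$ we have $X^+_{t,s}\in\Omega_n$ and $X^-_{t,s}\notin\Omega_n$. Hence $w_n\ge S\ind_{\Omega_n^c}>0$ on $[0,T)\times(0,1]$.

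\paragraph{Compact sets with a hole.} Take $d=2$, $f=0$ and $Q=\{|y|\le2\}$. Let $B_n$ be the open disc with centre $(1,0)$ and radius $1/n$, and let $\Omega_n=\{|y|\le n\}\setminus B_n$. Planar Brownian motion almost surely misses the point $(1,0)$, so $\epsilon_n\to0$. The functions $w_n=\ind_{B_n}$ have the required properties.

\end{document}
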